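# On transversality and analyticity in planar eigenvalue optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transversality condition of eigenvalue optimization when the design variable is a bounded, connected Lipschitz domain in the plane. The eigenvalues are those of a Dirichlet, Neumann or Robin membrane (with constant nonnegative parameter) or of a clamped plate. We show that the condition holds, for all positive eigenvalues simultaneously, at every domain whose boundary contains a $C^\infty$ arc that is nowhere real analytic. This is an explicit criterion for Arnold's transversality hypothesis, with no genericity assumption. It follows from an algebraic independence theorem for boundary derivatives of eigenfunctions. As a consequence, consider a locally optimal domain for an arbitrary function of finitely many eigenvalues, the area and the perimeter. Unless these numbers already minimize the function locally, every $C^\infty$ arc of the boundary is analytic on an open dense subset. For local maximizers of a Dirichlet ratio $\lambda_k/\lambda_1$, $k\ge2$, such arcs are analytic everywhere.

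**Key words.** multiple eigenvalues, transversality, shape optimization, free boundary

## 1. Introduction.

Optimal designs often have multiple eigenvalues, and at such designs the objective is usually not differentiable. Shapiro and Fan [16] based a smooth theory of these problems on the transversality of the matrix family to the manifolds of matrices with prescribed multiplicities. They showed that an affine family is transversal for almost every constant term. That argument needs arbitrary symmetric perturbations, which a designer who can only move a boundary does not have. It also cannot decide whether a given design is transversal.

For membranes the question goes back to Arnold [1], who proposed transversality as a hypothesis. Colin de Verdière [3] showed that it can fail for Riemannian metrics. Greilhuber and Kepplinger [5] proved that, on a closed manifold, it fails only on a set of metrics of infinite codimension. For domains, known generic results include simplicity of the spectrum [18], [12], partial results in the presence of symmetry [11], and linear independence of squared eigenfunctions [14].

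We prove a statement about individual domains: in the plane, a failure of transversality forces every smooth part of the boundary to be analytic on an open dense subset. An optimality condition is itself a linear relation between shape derivatives, so the same result is a regularity theorem for optimal shapes.

For Dirichlet eigenfunctions such a relation has the form
$$\sum_{a,b}\beta_{ab}\,\partial_\nu u_a\,\partial_\nu u_b=\gamma\quad\text{on the boundary}.$$
If $\gamma\neq0$, it is a free boundary condition of the nondegenerate kind studied in [8] and [9]. A failure of transversality gives $\gamma=0$ with an indefinite matrix $[\beta_{ab}]$, and so does an eigenvalue ratio. The leading term of the linearized condition then cancels, and further terms may cancel as well. Our method treats all of these cases at once.

The idea is as follows. Along the boundary, suitable complex derivatives of an eigenfunction satisfy a closed linear system whose coefficients depend on the unit tangent. If a relation between these derivatives can be solved for the tangent, the boundary is analytic. On a nowhere analytic arc, therefore, the set of relations is invariant under each coefficient matrix of the system separately, and hence under the Lie algebra they generate. This algebra is so large that no nonzero relation survives.

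The analytic continuation step uses the classical technique of Riemann functions and Volterra equations [4], [10], [19]. The use of brackets is modeled on the rank condition of control theory, and one step is the Goursat argument in the form used by Ribet [15]. Boulard [2] recently used the meagerness of analytic boundaries to remove a degenerate case of a shape derivative. To our knowledge the algebraic independence theorem and the resulting criterion are new.

Section 2 formulates the transversality theorem and §3 proves it. Section 4 treats optimal shapes, and §5 returns to finitely many design variables. The continuation argument is in the Appendix. We do not prove existence or smoothness of optimal shapes, and we do not decide which analytic boundaries are transversal.

Throughout, $\Omega\subset\mathbb R^2=\mathbb C$ is a bounded connected Lipschitz domain with outward normal $\nu$. We consider, in the weak sense, the problems
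$$
\begin{aligned}
&(\mathrm D)&-\Delta u&=\lambda u,& u&=0\ \text{ on }\partial\Omega,\\
&(\mathrm R_\sigma)&-\Delta u&=\lambda u,& \partial_\nu u+\sigma u&=0\ \text{ on }\partial\Omega,\\
&(\mathrm P)&\Delta^2u&=\lambda u,& u=\partial_\nu u&=0\ \text{ on }\partial\Omega,
\end{aligned}
$$
where $\sigma\ge0$ is a constant. Only positive eigenvalues are counted, in increasing order. Fix finitely many distinct problems and an integer $n$. Let $\mathcal S(\Omega)$ be the vector formed by the first $n$ eigenvalues of each problem, the area and the perimeter. It lies in the set $\mathcal C$ of vectors whose eigenvalue lists are nondecreasing. The optimization problem is
$$\min_\Omega F(\mathcal S(\Omega))\quad\text{subject to}\quad \mathcal S(\Omega)\in Q,\tag{1.1}$$
where the set $Q\subset\mathcal C$ and the function $F:Q\to\mathbb R$ are arbitrary.

## 2. Transversality condition.

A *smooth arc* is a nonempty, connected, relatively open set $\Gamma\subset\partial\Omega$ near each point of which $\Omega$ is the region on one side of a $C^\infty$ graph. It is *nowhere analytic* if none of its subarcs is real analytic. We parametrize $\Gamma$ by arc length $s$, with $\Omega$ on the left, and write $\kappa$ for the curvature. By elliptic regularity, eigenfunctions are smooth up to $\Gamma$.

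A vector field is *admissible* for $\Gamma$ if it is smooth, has compact support, and its support meets $\partial\Omega$ only in $\Gamma$. For admissible fields $V_1,\dots,V_\ell$ and small $t\in\mathbb R^\ell$, put
$$\Omega_t=(\mathrm{id}+t_1V_1+\dots+t_\ell V_\ell)(\Omega).$$

A *cluster* $\alpha$ consists of one of the problems and one of its positive eigenvalues $\lambda$. Let $r_\alpha$ be the multiplicity, and let $u_{\alpha a}$, $1\le a\le r_\alpha$, be an orthonormal basis of the eigenspace.

We recall the usual reduction to matrices [7], [5]. Pulling back to $\Omega$ gives stiffness and mass forms $\mathfrak a_t,\mathfrak b_t$ that depend smoothly on $t$. Apply the spectral projection for the eigenvalues near $\lambda$ to the basis, and orthonormalize the result with respect to $\mathfrak b_t$. The matrix $M_\alpha(t)$ of $\mathfrak a_t$ in this frame is symmetric and smooth in $t$. Its eigenvalues are those of $\Omega_t$ near $\lambda$, and $M_\alpha(0)=\lambda I$. Its derivative at $0$ is the restriction to the eigenspace of the derivative of $\mathfrak a_t-\lambda\mathfrak b_t$.

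This gives Hadamard's formulas (cf. [6]),
$$\frac{\partial M_\alpha}{\partial t_j}(0)=\Big[\int_\Gamma G_\alpha(u_{\alpha a},u_{\alpha b})\,V_j\cdot\nu\,ds\Big]_{a,b},\tag{2.1}$$
where
$$
G_\alpha(u,v)=\begin{cases}-\partial_\nu u\,\partial_\nu v&\text{for (D)},\\ \partial_su\,\partial_sv-(\lambda+\sigma^2-\sigma\kappa)uv&\text{for }(\mathrm R_\sigma),\\ -\Delta u\,\Delta v&\text{for (P)}.\end{cases}\tag{2.2}
$$
To check them, let $q(u,v)$ be $\nabla u\cdot\nabla v-\lambda uv$ for membranes and $\Delta u\Delta v-\lambda uv$ for plates. Put $\mathfrak q(u,v)=\int_\Omega q(u,v)+\sigma\int_{\partial\Omega}uv$, with $\sigma=0$ for (D) and (P). Transporting $u$ and $v$ along $V$ gives the derivative
$$\int_\Gamma\big[q(u,v)+\sigma(\partial_\nu+\kappa)(uv)\big]V\cdot\nu\,ds-\mathfrak q(V\cdot\nabla u,v)-\mathfrak q(u,V\cdot\nabla v),$$
and Green's formula reduces this to (2.1)–(2.2). The corresponding densities for area and perimeter are $1$ and $\kappa$.

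**Definition.** The domain $\Omega$ is *completely transversal along* $\Gamma$ if, for every finite set of distinct clusters, there are admissible fields for which
$$t\mapsto\big((M_\alpha(t))_\alpha,\ \operatorname{area}\Omega_t,\ \operatorname{per}\Omega_t\big)\tag{2.3}$$
is a submersion at $t=0$.

The condition in [16, Theorem 2.2] concerns only the trace-free parts of the $M_\alpha$, so it is weaker. For one cluster, submersivity of $M_\alpha$ is the strong Arnold hypothesis of [3].

The normal component of an admissible field is an arbitrary test function on $\Gamma$. Hence (2.1) gives the following.

**Proposition 2.1.** *The domain $\Omega$ is completely transversal along $\Gamma$ if and only if the functions $1$, $\kappa$ and $G_\alpha(u_{\alpha a},u_{\alpha b})$, for all clusters $\alpha$ and $a\le b$, are linearly independent on $\Gamma$.*

Our main result is proved in the next section.

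**Theorem 2.2.** *Let $\Omega$ be a bounded connected Lipschitz domain in the plane, and let $\Gamma\subset\partial\Omega$ be a nowhere analytic smooth arc. Then $\Omega$ is completely transversal along $\Gamma$.*

For example, the theorem applies to every subarc of the lacunary curve
$$r=2+\sum_{j\ge0}e^{-2^{j/2}}\cos(3\cdot2^j\theta).$$
The enclosed domain has threefold symmetry and therefore infinitely many multiple eigenvalues.

The hypothesis on $\Gamma$ cannot be dropped. On a disc, all double Dirichlet eigenvalues of angular frequency one have normal derivatives spanning $\{\cos\theta,\sin\theta\}$. Any two of these clusters violate even the trace-free condition.

## 3. Algebraic independence.

Fix finitely many distinct clusters. Write $\partial=\partial/\partial z$ and $\bar\partial=\partial/\partial\bar z$, so that $\Delta=4\partial\bar\partial$. On $\Gamma$, let $\tau=d\bar z/ds$ be the conjugate of the unit tangent. Then $\delta=\tau\,d/ds$ is differentiation with respect to $z$ along $\Gamma$. For a function $f$ that is smooth up to $\Gamma$,
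$$\delta f=\partial f+\tau^2\bar\partial f,\qquad 2\partial f=\delta f+i\tau\,\partial_\nu f,\qquad \kappa=i\tau^{-2}\delta\tau.\tag{3.1}$$

Put $c=-\lambda/4$ for membranes, so that $\partial\bar\partial u=cu$. For plates put $c=\lambda/16$ and $\tilde u=\partial\bar\partial u$, so that $\partial\bar\partial\tilde u=cu$. Define the *jets* $\xi_j=\xi_j(u)$, $j\ge1$, as the following functions on $\Gamma$:
$$
(\mathrm D)\ \ \xi_j=\partial^ju;\qquad(\mathrm R_\sigma)\ \ \xi_j=\partial^{j-1}u;\qquad(\mathrm P)\ \ \xi_{2j-1}=\partial^j\tilde u,\ \ \xi_{2j}=\partial^{j+1}u.
$$
By (3.1) the boundary conditions give, respectively,
$$2\xi_1=i\tau\,\partial_\nu u;\qquad \delta\xi_1=2\xi_2+i\sigma\tau\xi_1;\qquad \tilde u=-\tau^{-2}\xi_2.\tag{3.2}$$
The last identity comes from $\delta(\partial u)=0$.

Now apply the first formula in (3.1) to each jet, using the differential equation and the boundary conditions. The result is a closed system
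$$\delta\xi_j=\sum_k(T+\tau N+\tau^2L)_{kj}\,\xi_k.\tag{3.3}$$
With $E_{jk}$ denoting the matrix units and sums running over $j\ge1$, its matrices are as follows.

| | $T$ | $N$ | $L$ | $H=[L,T]$ |
|---|---|---|---|---|
| (D) | $\sum E_{j+1,j}$ | $0$ | $c\sum E_{j,j+1}$ | $cE_{11}$ |
| $(\mathrm R_\sigma)$ | $E_{21}+\sum E_{j+1,j}$ | $i\sigma E_{11}$ | $c\sum E_{j,j+1}$ | $c(2E_{11}-E_{22})$ |
| (P) | $\sum E_{j+2,j}$ | $0$ | $\sum(E_{2j-1,2j}+cE_{2j,2j+3})$ | $cE_{23}$ |

Let $\xi$ denote the collection of all jets $\xi_j(u_{\alpha a})$. The following lemma holds on any smooth arc and is proved in the Appendix.

**Lemma 3.1.** *Suppose that, on $\Gamma$ near a point $z_0$ and for some $m\ge0$,*
$$\delta^m\tau=\Psi(\tau,\delta\tau,\dots,\delta^{m-1}\tau,\xi).$$
*Here $\Psi$ depends on finitely many arguments and is holomorphic near their values at $z_0$; for $m=0$ it depends on $\xi$ alone. Then $\Gamma$ is real analytic near $z_0$.*

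Let $\mathcal P$ be the ring of complex polynomials in indeterminates $e_j^{\alpha a}$, one for each jet. Let $\mathcal I$ be the ideal of those $R\in\mathcal P$ for which $R(\xi)$ vanishes identically on $\Gamma$.

**Lemma 3.2.** *Let $\Gamma$ be nowhere analytic. If a polynomial in $\tau,\delta\tau,\delta^2\tau,\dots$ with coefficients in $\mathcal P$ vanishes on $\Gamma$, then all of its coefficients belong to $\mathcal I$.*

*Proof.* Take a counterexample $P$ of least degree in $\tau,\delta\tau,\dots$, and delete the terms whose coefficients lie in $\mathcal I$. The degree is positive. Let $\delta^m\tau$ be the highest derivative that occurs. The partial derivative of $P$ with respect to this variable has smaller degree and has a coefficient outside $\mathcal I$. It is therefore nonzero at some $z_0\in\Gamma$. Near $z_0$ the holomorphic implicit function theorem solves $P=0$ for $\delta^m\tau$. By Lemma 3.1 the arc is analytic there, a contradiction. $\square$

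From now on, regard $T,N,L,H$ as block diagonal matrices with one infinite block for each cluster. Let $\mathfrak g$ be the complex Lie algebra generated by $T,N,L$. Its elements have finitely many nonzero entries in each row and column. Let $\mathfrak s_\alpha$ consist of the traceless matrices with finitely many nonzero entries, all in block $\alpha$. It is simple, being an increasing union of the algebras $\mathfrak{sl}_p$.

**Lemma 3.3.** *The algebra $\mathfrak g$ contains $\mathfrak s_\alpha$ for every $\alpha$.*

*Proof.* We first show that the projection $\mathfrak g_\alpha$ of $\mathfrak g$ to block $\alpha$ contains $\mathfrak s_\alpha$. If $h\in\mathfrak g_\alpha$ is diagonal with finitely many nonzero entries, then $\operatorname{ad}h$ has finitely many eigenvalues. The components of an element of $\mathfrak g_\alpha$ in its eigenspaces therefore belong to $\mathfrak g_\alpha$. We call this *splitting by* $h$.

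For (D) and $(\mathrm R_\sigma)$, splitting $T$ and $L$ by $H$ gives $E_{21}$ and $E_{12}$. For (P) we compute
$$[T,H]=c(E_{43}-E_{21}),\qquad H':=[L,[T,H]]=c\operatorname{diag}(-1,1,1,-1,0,\dots).$$
Splitting $[T,H]$ by $H'$ gives $E_{21}$. Then $[L,E_{21}]=E_{11}-E_{22}$, and splitting $L$ by this matrix gives $E_{12}$. In all cases $\mathfrak g_\alpha\supset\mathfrak{sl}_2$.

Suppose that $\mathfrak g_\alpha\supset\mathfrak{sl}_{p-1}$, where $p\ge3$. For $k<p$, let $h_k\in\mathfrak{sl}_{p-1}$ be diagonal, with entry $p-2$ in position $k$ and $-1$ in the other positions below $p$.

The matrix $T$ is strictly lower triangular, has one nonzero entry in each column, and has a nonzero entry $(p,k)$ with $k<p$. This is its only entry on which $\operatorname{ad}h_k$ has a negative eigenvalue. Hence $E_{pk}\in\mathfrak g_\alpha$.

The matrix $L$ is strictly upper triangular and has one nonzero entry in each row. Except for (P) with $p=3$, it has a nonzero entry $(l,p)$ with $l<p$. This is its only entry on which $\operatorname{ad}h_l$ has a positive eigenvalue, so $E_{lp}\in\mathfrak g_\alpha$. In the exceptional case use $E_{23}=H/c$. These two matrix units and $\mathfrak{sl}_{p-1}$ generate $\mathfrak{sl}_p$. By induction, $\mathfrak g_\alpha\supset\mathfrak s_\alpha$.

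It remains to separate the blocks. Let $\mathfrak n$ be the ideal of $\mathfrak g$ generated by $H$. Its elements have finitely many nonzero entries. Its projection to block $\alpha$ meets $\mathfrak s_\alpha$ in an ideal containing $[H,\mathfrak s_\alpha]\ne0$, and so contains $\mathfrak s_\alpha$. Thus $\mathfrak h=[\mathfrak n,\mathfrak n]$ is an ideal of $\mathfrak g$ that lies in $\bigoplus_\alpha\mathfrak s_\alpha$ and projects onto each summand.

Let $\mathfrak k_\beta$ be the kernel of $\mathfrak h\to\mathfrak s_\beta$. For $\alpha\neq\beta$, its image in $\mathfrak s_\alpha$ is either $0$ or $\mathfrak s_\alpha$. If it is $0$, then $\mathfrak h$ induces an isomorphism $\mathfrak s_\beta\to\mathfrak s_\alpha$ that commutes with $\operatorname{ad}Y$ for every $Y\in\mathfrak g$. Each $\operatorname{ad}Y$ then has the same eigenvalues on the two algebras. But these eigenvalues determine the cluster:

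- The eigenvalues of $\operatorname{ad}H$ are $\{0,\pm c\}$ for (D), $\{0,\pm c,\pm2c,\pm3c\}$ for $(\mathrm R_\sigma)$, and $\{0\}$ for (P). They determine the type and, for membranes, $\lambda>0$.
- For $(\mathrm R_\sigma)$, the eigenvalues $\{0,\pm i\sigma\}$ of $\operatorname{ad}N$ determine $\sigma\ge0$.
- For (P), the eigenvalues $\{0,\pm c,\pm2c\}$ of $\operatorname{ad}H'$ determine $\lambda>0$.

Consequently $\mathfrak k_\beta$ projects onto $\mathfrak s_\alpha$ whenever $\beta\ne\alpha$. Take the iterated bracket of the ideals $\mathfrak k_\beta$ over all $\beta\ne\alpha$. It vanishes in every block other than $\alpha$, and it projects onto $\mathfrak s_\alpha$ because $[\mathfrak s_\alpha,\mathfrak s_\alpha]=\mathfrak s_\alpha$. Hence $\mathfrak s_\alpha\subset\mathfrak h$. If there is only one cluster, then $\mathfrak h=\mathfrak s_\alpha$ directly. $\square$

**Lemma 3.4.** *For each $\alpha$, the vectors $(\xi_j(u_{\alpha a}))_a$, $j\ge1$, span $\mathbb C^{r_\alpha}$ at a dense set of points of $\Gamma$.*

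*Proof.* Let $W(z)$ be their span. In a given subarc, choose a point where $\dim W$ is maximal. Near that point, finitely many of the vectors form a smooth frame of $W$. By (3.3) their derivatives lie in $W$, so $W$ is constant on a smaller arc.

If $W\ne\mathbb C^{r_\alpha}$, some nonzero complex eigenfunction $u$ has all its jets equal to zero on this arc. By (3.1), (3.2) and the boundary conditions, the Cauchy data of $u$ vanish there, as do those of $\tilde u$ in case (P). Extension by zero then gives a weak solution across the arc. Such a solution is real analytic, and $\Omega$ is connected, so $u=0$. This is a contradiction. $\square$

**Theorem 3.5.** *On a nowhere analytic smooth arc, the functions $\tau,\delta\tau,\delta^2\tau,\dots$ and all the jets $\xi_j(u_{\alpha a})$ are algebraically independent over $\mathbb C$.*

*Proof.* By Lemma 3.2 it suffices to show that $\mathcal I=0$. Let $\mathfrak g$ act on $\mathcal P$ by derivations, where $X$ sends $e_j^{\alpha a}$ to $\sum_kX^\alpha_{kj}e_k^{\alpha a}$ and $X^\alpha$ is the block of $X$. This is a representation of $\mathfrak g$. For $R\in\mathcal I$, differentiation along $\Gamma$ gives
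$$(TR)(\xi)+\tau\,(NR)(\xi)+\tau^2(LR)(\xi)=0.\tag{3.4}$$
By Lemma 3.2, each of $TR$, $NR$ and $LR$ belongs to $\mathcal I$. Thus $\mathcal I$ is invariant under $\mathfrak g$, and by Lemma 3.3 under every $\mathfrak s_\alpha$.

Suppose that $R\in\mathcal I$ is nonzero and of least degree. It is not constant, so it depends on some $e_l^{\alpha b}$. We claim that
$$\sum_a e_k^{\alpha a}\,\frac{\partial R}{\partial e_l^{\alpha a}}\in\mathcal I\qquad\text{for all }k\ge1.\tag{3.5}$$
For $k\ne l$, apply $E_{kl}\in\mathfrak s_\alpha$ to $R$. For $k=l$, apply $E_{ll}-E_{pp}$, with $p$ larger than every index occurring in $R$.

By (3.5) and Lemma 3.4, the function $(\partial R/\partial e_l^{\alpha b})(\xi)$ vanishes on a dense subset of $\Gamma$, and hence on all of $\Gamma$. So $\mathcal I$ contains a nonzero polynomial of smaller degree, a contradiction. $\square$

*Proof of Theorem 2.2.* By (2.2), (3.1) and (3.2),
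$$
\tau^4G_\alpha(u,v)=\begin{cases}4\tau^2\xi_1(u)\xi_1(v)&\text{for (D)},\\ 4\tau^2\xi_2(u)\xi_2(v)+\cdots&\text{for }(\mathrm R_\sigma),\\ -16\,\xi_2(u)\xi_2(v)&\text{for (P)}.\end{cases}
$$
The omitted terms are polynomial in $\tau$, $\delta\tau$ and the jets, and each contains $\xi_1(u)$ or $\xi_1(v)$. The densities $1$ and $\kappa$, multiplied by $\tau^4$, become $\tau^4$ and $i\tau^2\delta\tau$. Each of these polynomials has a monomial that occurs in none of the others. They are linearly independent as functions on $\Gamma$ by Theorem 3.5, and Proposition 2.1 completes the proof. $\square$

The argument is local, and its local conclusion is sharp in two respects. On an analytic arc, the Cauchy–Kovalevskaya theorem gives local Dirichlet solutions with normal derivatives $1,s,s^2$, which satisfy a quadratic relation. In $\mathbb R^3$, if $w$ solves (D) near any arc $\Gamma$, then $w\cos y$, $w\sin y$, $w\cos2y$ and $w\sin2y$ are Dirichlet solutions near $\Gamma\times\mathbb R$. Their squared normal derivatives are linearly dependent.

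## 4. Optimality conditions.

We first note that a nowhere analytic arc allows the spectrum to be moved in every direction compatible with its ordering.

**Proposition 4.1.** *Let $\Gamma$ be a nowhere analytic smooth arc. There are admissible fields and a constant $C$ such that every $y\in\mathcal C$ sufficiently near $\mathcal S(\Omega)$ equals $\mathcal S(\Omega_t)$ for some $t$ with $|t|\le C|y-\mathcal S(\Omega)|$.*

*Proof.* Apply Theorem 2.2 to the clusters that meet the first $n$ eigenvalues of the chosen problems. The submersion (2.3) has a smooth local right inverse. Prescribe the area and perimeter given by $y$, and prescribe for each $M_\alpha$ the diagonal matrix formed from the corresponding entries of $y$. If a cluster extends beyond index $n$, repeat the $n$th entry. $\square$

Call a feasible domain $\Omega$ *locally optimal* for (1.1) if, for every smooth arc and every finite family of admissible fields, $t=0$ is a local minimizer of (1.1) restricted to the domains $\Omega_t$. Every global minimizer is locally optimal in this sense.

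**Theorem 4.2.** *Let $\Omega$ be locally optimal for (1.1), and suppose that $\mathcal S(\Omega)$ is not a local minimizer of $F$ on $Q$. Then every smooth arc of $\partial\Omega$ is real analytic on an open dense subset.*

*Proof.* The analytic points of an arc form an open set. If that set is not dense, there is a nowhere analytic subarc. Choose $y_j\in Q$ with $y_j\to\mathcal S(\Omega)$ and $F(y_j)<F(\mathcal S(\Omega))$. Proposition 4.1 realizes these vectors by domains $\Omega_{t_j}$ with $t_j\to0$, contrary to local optimality. $\square$

The theorem requires no monotonicity or differentiability of $F$, no constraint qualification, and no bound on multiplicities. It covers, for instance, the maximization of relative gaps $\lambda_{k+1}/\lambda_k$, of Neumann eigenvalues at fixed area, and of quotients of plate and membrane eigenvalues. The excluded case must be excluded: every domain with $\lambda_2=\lambda_3$ minimizes $\lambda_3/\lambda_2$.

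For the ratios of Payne–Pólya–Weinberger type there are no exceptional points.

**Theorem 4.3.** *Let $k\ge2$, and let $\Omega$ be a local maximizer, in the above sense, of the Dirichlet ratio $\lambda_k/\lambda_1$. Then every smooth arc of $\partial\Omega$ is real analytic at all of its points.*

*Proof.* Let $u_0$ be the positive normalized first eigenfunction. Let $u_1,\dots,u_r$ and $M$ be the basis and reduced matrix of the cluster containing $\lambda_k>\lambda_1$. Denote derivatives along an admissible field $V$ by a dot. The matrices
$$\dot M/\lambda_k-(\dot\lambda_1/\lambda_1)I$$
form a linear space. It contains no positive definite matrix, since such a direction would increase the ratio. By separation, there is a nonnegative definite matrix $[\beta_{ab}]$ of trace one orthogonal to this space. By (2.1) and (3.2),
$$R(\xi):=\frac1{\lambda_k}\sum_{a,b}\beta_{ab}\,\xi_1(u_a)\xi_1(u_b)-\frac1{\lambda_1}\,\xi_1(u_0)^2=0\quad\text{on }\Gamma.$$

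Identity (3.4) holds on any smooth arc. Here $N=0$ and $LR=0$, so two differentiations give
$$(T^2R)(\xi)+\tau^2(LTR)(\xi)=0.$$
Since $LTR=HR$ and $R(\xi)=0$,
$$(LTR)(\xi)=-\frac{\lambda_k-\lambda_1}{2\lambda_1}\,\xi_1(u_0)^2.$$
This never vanishes, by Hopf's lemma. As $\tau\neq0$, it follows that near each point $\tau$ is a holomorphic function of the jets. Lemma 3.1 applies with $m=0$. $\square$

## 5. Parametric families.

We now return to the setting of [16], with a design vector $x\in\mathbb R^m$. Let $\phi_x$ be diffeomorphisms of the plane, jointly smooth in $(x,z)$, each of which is real analytic near $\Gamma$.

Consider the clusters that meet the first $n$ eigenvalues of the chosen problems. A family of domains is *transversal at* $x$ if the trace-free parts of their reduced matrices, as functions of the design vector, form a submersion at $x$. This is the condition of [16, Theorem 2.2]. It makes the set of designs with the same multiplicities a smooth manifold near $x$.

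**Corollary 5.1.** *Let $\Gamma$ be nowhere analytic and let $K\subset\mathbb R^m$ be compact. There are finitely many admissible fields such that, for almost every sufficiently small $t$, the family $x\mapsto\phi_x(\Omega_t)$ is transversal at every point of $K$. At each such point the multiplicities of these clusters satisfy*
$$\sum_\alpha\big(\tfrac12r_\alpha(r_\alpha+1)-1\big)\le m.$$

*Proof.* For every $x_0\in K$ the arc $\phi_{x_0}(\Gamma)$ is nowhere analytic. Its admissible fields are the push-forwards of those of $\Gamma$. Theorem 2.2 therefore gives fields for which the reduced matrices form a submersion in $t$ at $(x,0)$, for all $x$ in a compact neighborhood of $x_0$.

Cover $K$ by finitely many such neighborhoods and use all the fields together. Submersivity persists for small $t$. In each neighborhood, apply the parametric transversality theorem to the finitely many products of multiplicity manifolds [16, §2]. The inequality follows by comparing dimensions. $\square$

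Thus moving one arc plays the role that the free constant matrix plays in [16].

## 6. Appendix.

Here we prove Lemma 3.1. Translate so that $z_0=z(0)=0$. For small $\rho>0$ put
$$\omega_\rho=\{z(s)-y\nu(0):|s|<\rho,\ 0<y<\rho\}\subset\Omega,\qquad\Gamma_\rho=\{z(s):|s|\le\rho\}.$$
The set $\omega_\rho$ is a Jordan domain. Every point of its closure is joined to $0$, within the closure, by a path of length at most $2\rho$. For points of $\Gamma_\rho$ we take this path along $\Gamma_\rho$.

Let $\mathcal A_\rho$ be the Banach space of functions continuous on $\bar\omega_\rho$ and holomorphic in $\omega_\rho$. Integrals of such functions are independent of the path. We shall show that $\bar z$, restricted to $\Gamma_\rho$, extends to an element of $\mathcal A_\rho$.

Collect all the eigenfunctions involved, together with $\tilde u$ for each plate eigenfunction, into a vector $U$. Then $\partial\bar\partial U=\Lambda U$ for a constant matrix $\Lambda$. Put $p_j=\partial^jU$ for $j\ge1$. Every jet is a component of some $p_j$, except the Robin boundary values $\xi_1=u$.

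Let $\eta$ be the vector on $\Gamma$ consisting of those boundary values and of $\tau,\dots,\delta^{m-1}\tau$. The hypothesis, the boundary conditions and (3.2) show that, for some $d\geq 1$ and on $\Gamma$ near $0$,
$$\tau,\ U\text{ and }\delta\eta\text{ are holomorphic functions of }(\eta,p_1,\dots,p_d).\tag{6.1}$$

Next we express the $p_j$ through functions that are holomorphic on one side of $\Gamma$. Consider the entire Riemann function
$$\mathcal R(z,w,\zeta)=\sum_{l\ge0}\frac{\Lambda^l(w-z)^l\zeta^l}{(l!)^2},\qquad \mathcal R_{w\zeta}=\Lambda\mathcal R.$$
For fixed $z$, and with $\zeta=\bar w$, the form $\mathcal R\,p_1\,dw+\mathcal R_\zeta\,U\,d\bar w$ is closed in $w$. The same is true of its derivatives with respect to the parameter $z$. Hence
$$J_j(z)=\int_0^z\big(\partial_z^j\mathcal R\;p_1\,dw+\partial_z^j\mathcal R_\zeta\;U\,d\bar w\big),\qquad j\ge0,\tag{6.2}$$
is well defined and smooth up to $\Gamma$.

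Since $\mathcal R_\zeta=0$ at $w=z$, the function $g=J_0$ is holomorphic. Its derivatives therefore belong to $\mathcal A_\rho$, componentwise, for all small $\rho$. Moreover,
$$\partial J_j=J_{j+1}+\frac{(-\Lambda\bar z)^j}{j!}\,p_1.$$
By induction,
$$g^{(j)}=J_j+\sum_{l=0}^{j-1}\frac{(-\Lambda\bar z)^l}{l!}\,p_{j-l}.$$
Inverting this triangular system gives
$$p_j=\sum_{l=0}^{j-1}\frac{(\Lambda\bar z)^l}{l!}\big(g^{(j-l)}-J_{j-l}\big).\tag{6.3}$$

On $\Gamma_\rho$ put $Y=(\bar z,\eta,J_1,\dots,J_d)$, and let $\mathbf g=(g',\dots,g^{(d)})$. By (6.1) and (6.3), each of $p_1$, $\tau$, $U$ and $\delta\eta$ is a holomorphic function of $(Y,\mathbf g)$. Along $\Gamma$ we have $d\bar w=\tau^2dw$. Thus (6.2), together with
$$\bar z=\int_0^z\tau^2\,dw,\qquad\eta(z)=\eta(0)+\int_0^z\delta\eta\,dw,$$
forms a Volterra equation
$$Y(z)=Y(0)+\int_0^z\mathcal K\big(z,w,Y(w),\mathbf g(w)\big)\,dw,\qquad z\in\Gamma_\rho.\tag{6.4}$$
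Its kernel $\mathcal K$ is holomorphic near $(0,0,Y(0),\mathbf g(0))$.

Choose $\varepsilon>0$ so that $\mathcal K$ and its first derivatives are bounded on the polydisc of radius $2\varepsilon$ about this point. Now decrease $\rho$, keeping $g$ fixed. For small $\rho$, the right side of (6.4) is a contraction of the closed $\varepsilon$-ball about the constant $Y(0)$ in each of two spaces: vector functions with components in $\mathcal A_\rho$, and continuous vector functions on $\Gamma_\rho$.

Restriction to $\Gamma_\rho$ commutes with these contractions, and for small $\rho$ the given $Y$ lies in the second ball. By uniqueness of the fixed point, $Y$ is the restriction of the holomorphic fixed point. Its first component is a function $S\in\mathcal A_\rho$ with
$$S(z)=\bar z\qquad\text{on }\Gamma_\rho.$$

Finally, choose a $C^\infty$ Jordan domain inside $\omega_\rho$ whose boundary contains a neighborhood of $0$ in $\Gamma$. Let $f$ map the upper half-plane conformally onto it, with $f(0)=0$. By the Kellogg–Warschawski theorem [13, Chapter 3], $f$ is smooth up to the real axis near $0$, and $f'(0)\neq0$. For $w$ near $0$ with $\operatorname{Im}w<0$, define
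$$f(w)=\overline{S(f(\bar w))}.$$
The two definitions agree on the real axis. By Morera's theorem, $f$ is holomorphic near $0$. It is therefore a regular analytic parametrization of $\Gamma$ near $z_0$. $\square$
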